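# The Size of Semidefinite Formulations for Monotone Calibration with Several Classifiers

Claude

*Autonomous unpublished manuscript*

***Abstract*—For one classifier score, the monotone polynomial calibrating functions of a given degree have an exact semidefinite description. This paper shows that with several scores there is no compact description, even an approximate one. Consider any family of functions of $d$ scores that is described by a linear matrix inequality, with arbitrary auxiliary variables. Suppose that its members are monotone up to an error $\varepsilon$, and that it approximates every monotone polynomial calibrating function of degree $k$ uniformly within $\varepsilon$. If $d\ge2$ and $k\ge7$, or $d\ge3$ and $k\ge5$, the matrix must have order at least $c_d\,\varepsilon^{-\kappa d}$, where $\kappa>0$ is a small absolute constant. A grid construction has order $O_{d,k}(\varepsilon^{-(d-1)/2})$, so the exponent is optimal up to a constant factor. A lower bound of the same form holds for nonnegative polynomials in every case in which they are not all sums of squares. This makes Scheiderer's non-representability theorem for these cones quantitative.**

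***Index Terms*—Probability calibration, multiple classifiers, shape restriction, semidefinite programming, extension complexity, sums of squares**

## I. Introduction

A binary classifier usually returns a score, and a calibrating function converts this score into a membership probability. Wang, Li and Dang [1] ask for a calibration method that is flexible, monotone, continuous and tractable. They obtain one by least squares over monotone polynomials. Its tractability rests on one fact: the infinitely many inequalities $f'(s)\ge0$ are equivalent to semidefinite constraints whose size depends only on the degree.

The first problem left open in [1] is the extension to several classifiers. Rescale the $d$ scores so that $s\in[-1,1]^d$, and write $s\le s'$ for the coordinatewise order. The natural family of calibrating functions is

$$\mathcal F_{d,k}:=\left\{f\in\mathbb R[s]\ \middle|\ \deg f\le k,\quad 0\le f\le1\ \text{ and }\ \partial_1f,\dots,\partial_df\ge0\ \text{ on }[-1,1]^d\right\},\tag{1}$$

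and the estimator minimizes $\frac1N\sum_{n=1}^N[f(s_n)-y_n]^2$ over this family.

In view of Scheiderer's theorem [2], an exact semidefinite description cannot be expected for $d\ge2$. This does not settle the problem, because every solver works to a finite accuracy $\varepsilon$. A disc has no exact description by finitely many linear inequalities, yet $O(\log(1/\varepsilon))$ of them approximate it once auxiliary variables are allowed [3]. We therefore ask whether some family of functions, polynomial or not, meets the following criteria.

1. **Flexibility.** It approximates every member of $\mathcal F_{d,k}$ within $\varepsilon$.
2. **Monotonicity.** Its members are monotone up to an error $\varepsilon$.
3. **Compactness.** It has a semidefinite description of size polynomial in $\log(1/\varepsilon)$.

This paper proves that the criteria are incompatible for two or more scores and degree at least seven, and for three or more scores and degree at least five. In these cases the smallest size is $\varepsilon^{-\Theta(d)}$ as $\varepsilon\to0$, with $d$ and $k$ fixed. No choice of basis, positivity certificate or auxiliary variables improves on a grid by more than a constant factor in the exponent.

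Section II reviews earlier work. Section III states the results and reduces them to a matrix factorization problem. Section IV proves the lower bound for that problem, and Section V concludes.

Throughout, $\mathbb S_+^r$ is the cone of real positive semidefinite matrices of order $r$. We write $\langle P,Q\rangle=\operatorname{tr}(P^\top Q)$, $\|\cdot\|_F$ for the corresponding norm, and $\otimes$ for the Kronecker product. The uniform norm on the cube is $\|\cdot\|_\infty$, and $\Delta_h$ is the forward difference with step $h$ in the last variable.

## II. Related work

### A. Monotone calibration

Sigmoid fitting [4] and isotonic regression [5] are the classical monotone methods for one score. Zhong and Kwok [6] combine several classifiers by imposing order constraints at the training points. The method of [1] enforces monotonicity on the whole interval through the representation of nonnegative univariate polynomials in [7]. Curmei and Hall [8] treat multivariate shape restrictions with a sum-of-squares hierarchy. They prove consistency, and NP-hardness of the exact problem when the dimension is part of the input.

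### B. Limits of semidefinite formulations

*1) Exact formulations:* Scheiderer [2] disproved the Helton–Nie conjecture that every convex semialgebraic set has a semidefinite description. In particular, the cone of nonnegative polynomials has one only in Hilbert's cases [9], where it equals the cone of sums of squares. Further examples appear in [10], [11]. These theorems give no rate for approximate descriptions.

*2) Particular hierarchies:* Degree bounds for sum-of-squares certificates have a long history; see [12], [13]. A degree lower bound restricts one hierarchy and leaves other formulations open.

*3) Growing dimension:* Lee, Raghavendra and Steurer [14] proved superpolynomial lower bounds for arbitrary semidefinite relaxations of combinatorial problems. Recent work gives exponential bounds [15], [16] and bounds for separable quantum states [17]. These bounds grow with the dimension of the problem. Here the dimension and degree are fixed, and only the accuracy varies.

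### C. Comments and challenge

To our knowledge, no lower bound of the form $\varepsilon^{-c}$ was known for arbitrary semidefinite approximations of a fixed convex semialgebraic set.

The proof borrows three ideas. The passage from formulations to factorizations is due to Yannakakis [18] and, for semidefinite programs, to Gouveia, Parrilo and Thomas [19]. Testing with translated and rescaled copies of a polynomial that is not a sum of squares comes from [2]. Extracting a sum of squares from an arbitrary factorization by a random restriction is the strategy of [14].

The difficulty is that the factors have no quantitative smoothness. Averaging along a random line gains half a derivative, as in the velocity averaging lemma [20], but this is far less than is needed. The new step is to repeat that gain at many length scales inside a strip of essentially fixed width, using norms adapted to the strip. The average then becomes nearly polynomial across the strip. The matrix version of the univariate theorem behind [1] turns it into a sum of squares.

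## III. Methodology

### A. Formulations and main results

A *semidefinite formulation of size* $r\ge1$ is a family

$$\mathcal K=\{\pi(z):\ z\in\mathbb R^\ell,\ M(z)\succeq0\}.\tag{2}$$

Here $M$ is an affine map into the symmetric matrices of order $r$, and $\pi$ is an affine map into the real functions on $[-1,1]^d$. The number $\ell$ and all coefficients are unrestricted. Linear equations cost nothing, since they can be eliminated. Several matrix or scalar inequalities count by their total order. Thus (2) covers constrained polynomials, splines, interpolated lookup tables and expansions in any fixed dictionary.

We call $\mathcal K$ *$\varepsilon$-accurate for* $\mathcal F_{d,k}$ if

- every $f\in\mathcal F_{d,k}$ satisfies $\|f-g\|_\infty\le\varepsilon$ for some $g\in\mathcal K$, and
- every $g\in\mathcal K$ satisfies $g(s)\le g(s')+\varepsilon$ whenever $s\le s'$.

Let $r_{d,k}(\varepsilon)$ be the least size of such a formulation. Put $\kappa=10^{-6}$; we have not tried to optimize this value.

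**Theorem 1.** *Suppose that $d\ge2$ and $k\ge7$, or that $d\ge3$ and $k\ge5$. There are constants $c_d,C_{d,k}>0$ such that, for $0<\varepsilon<1$,*

$$c_d\,\varepsilon^{-\kappa d}\ \le\ r_{d,k}(\varepsilon)\ \le\ C_{d,k}\,\varepsilon^{-(d-1)/2}.\tag{3}$$

*The upper bound is attained by a family contained in $\mathcal F_{d,k}$.*

For one score, by contrast, size $k+2$ suffices with $\varepsilon=0$ [1], [7].

The theorem also restricts estimators. Take $(d,k)$ as in Theorem 1, and let $\mathcal K_N$ be a formulation that is fixed before the $N$ observations are seen and has only monotone members. Suppose that an estimator with values in $\mathcal K_N$ has expected uniform error at most $N^{-\gamma}$ for every true function in $\mathcal F_{d,k}$. Then $\mathcal K_N$ is $N^{-\gamma}$-accurate, so its size is at least $c_dN^{\gamma\kappa d}$.

The lower bound comes from a statement about nonnegative polynomials. Let

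$$\mathcal N_{d,k}:=\{p\in\mathbb R[s]:\ \deg p\le k,\ \ p\ge0\text{ on }\mathbb R^d,\ \ \|p\|_\infty\le1\}.$$

An *$(r,\eta)$-factorization* of $\mathcal N_{d,k}$ consists of matrices $P_p,Q(s)\in\mathbb S_+^r$ such that

$$|\langle P_p,Q(s)\rangle-p(s)|\le\eta\qquad\text{for all }p\in\mathcal N_{d,k},\ s\in[-1,1]^d.\tag{4}$$

No regularity or boundedness of the factors is assumed.

**Theorem 2.** *Suppose that $d\ge2$ and $k\ge6$, or that $d\ge3$ and $k\ge4$. There is $c'_d>0$ such that every $(r,\eta)$-factorization of $\mathcal N_{d,k}$ with $\eta>0$ has $r\ge c'_d\,\eta^{-2\kappa d}$.*

**Corollary 3.** *Let $k\ge2$ be even. Consider the formulations that contain $\mathcal N_{d,k}$ and whose members are at least $-\varepsilon$ on the cube. If $d=1$, $k=2$ or $(d,k)=(2,4)$, one such formulation works for every $\varepsilon\ge0$. In all other cases the size must be at least $c''_d\,\varepsilon^{-2\kappa d}$ for $\varepsilon>0$, where $c''_d>0$.*

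### B. Reduction to factorizations

The next lemma is the standard factorization argument of [18], [19].

**Lemma 4.** *Let $\mathcal K$ be a nonempty formulation of size $r$, and let $\{\Lambda_s\}$ be affine functionals that are nonnegative on $\mathcal K$. There are $P_g,Q(s)\in\mathbb S^{r+1}_+$ with $\Lambda_s(g)=\langle P_g,Q(s)\rangle$ for all $g\in\mathcal K$ and all $s$.*

*Proof of Lemma 4.* Restrict $z$ to the affine hull of the feasible set, and take a relative interior point $z_0$ of that set. On this hull every $M(z)$ vanishes on $\ker M(z_0)$. Compressing $M$ to the range of $M(z_0)$ therefore gives an equivalent, strictly feasible constraint. Semidefinite duality yields

$$\Lambda_s(\pi(z))=\langle M(z),Q_s\rangle+c_s,\qquad Q_s\succeq0,\quad c_s\ge0.$$

Choose a feasible $z_g$ with $\pi(z_g)=g$. Take $P_g=M(z_g)\oplus1$ and $Q(s)=Q_s\oplus c_s$, padded with zeros if necessary. □

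*Proof of Corollary 3.* In the three listed cases, use the cone of sums of squares [9]. Otherwise apply Lemma 4 to $\Lambda_s(g)=g(s)+\varepsilon$, and then apply Theorem 2. □

*Proof of Theorem 1.* (i) *Lower bound.* Let $k_0=6$ in the first case and $k_0=4$ in the second. For $p\in\mathcal N_{d,k_0}$, Markov's inequality gives $\|\partial_ip\|_\infty\le36$. Hence

$$f_p(s):=\frac12+\frac1{72d}\left(\int_0^{s_1}p(\sigma,s_2,\dots,s_d)\,\mathrm d\sigma+36\sum_{i=2}^ds_i\right)$$

belongs to $\mathcal F_{d,k}$. Let $\mathcal K$ be $\varepsilon$-accurate of size $r$, and choose $g_p\in\mathcal K$ within $\varepsilon$ of $f_p$.

Put $h=\sqrt\varepsilon$. For each $s$, choose points $s^-$ and $s^+=s^-+(h,0,\dots,0)$ in the cube, one of which is $s$. The functional

$$\Lambda_s(g):=72d\,\frac{g(s^+)-g(s^-)+\varepsilon}{h}$$

is nonnegative on $\mathcal K$, and

$$|\Lambda_s(g_p)-p(s)|\le216d\,\varepsilon/h+36h\le252d\sqrt\varepsilon .$$

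Lemma 4 gives an $(r+1,252d\sqrt\varepsilon)$-factorization of $\mathcal N_{d,k_0}$. Theorem 2 now gives the lower bound.

(ii) *Upper bound.* Let $\Gamma\subset[-1,1]$ be an equally spaced grid with spacing $h\le1/k$ that contains both endpoints. Let $\mathcal K_0$ consist of the polynomials $g$ of degree at most $k$ such that

- $g(-1,\dots,-1)\ge0$ and $g(1,\dots,1)\le1$, and
- $g$ is non-decreasing on each axis-parallel segment of the cube whose other coordinates lie in $\Gamma$.

By [1, Lemma 1], each segment costs semidefinite constraints of total order $k$. So $\mathcal K_0$ has size at most $dk|\Gamma|^{d-1}+2$. It contains $\mathcal F_{d,k}$.

Every $g\in\mathcal K_0$ has values in $[0,1]$ on $\Gamma^d$. Interpolating in each coordinate at $k+1$ grid points with mutual distances at least $1/k$ bounds the coefficients of $g$ in terms of $d$ and $k$. Multilinear interpolation of $\partial_ig$ between the segments then gives $\partial_ig\ge-\tau$ on the cube, where $\tau=Ch^2$ and $C$ depends only on $d$ and $k$. The affine map

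$$g\longmapsto\frac{g+\tau\sum_i(s_i+1)}{1+2d\tau}$$

therefore sends $\mathcal K_0$ into $\mathcal F_{d,k}$. It moves each member of $\mathcal F_{d,k}$ by at most $2d\tau$. Taking $h$ of order $\sqrt\varepsilon$, with $2d\tau\le\varepsilon$, finishes the proof. □

## IV. Theoretical analysis

This section proves Theorem 2. The first two subsections show that a small factorization becomes nearly a sum of squares when averaged along a random thin slab. The last two derive the lower bounds.

A *step function* on a cube is constant on each cell of a finite product partition into intervals, and is extended by zero outside the cube. Since $\mathcal N_{d,k}$ is uniformly Lipschitz, $Q$ in (4) can be replaced by a step function if $\eta$ is doubled.

Fix $m\ge1$, and write points of $\mathbb R^{m+1}$ as $x=(u,y)$ with $u\in\mathbb R^m$. Constants $C$ and implied constants in this section depend only on $m$.

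### A. Preliminary estimates

We use the following classical theorem [21]. *If a real symmetric matrix polynomial $T(Y)$ of degree at most $2q$ is positive semidefinite for all $Y\in\mathbb R$, then $T=B^\top B$ for a real, possibly rectangular, matrix polynomial $B$ of degree at most $q$.*

Put $v(Y)=(1,Y,\dots,Y^q)^\top$ and $V(Y)=v(Y)v(Y)^\top$. If $T$ has order $r$, write $B(Y)=B_0(v(Y)\otimes I)$ and $G=B_0^\top B_0\in\mathbb S_+^{(q+1)r}$. Then

$$\langle P,T(Y)\rangle=\langle V(Y)\otimes P,G\rangle\qquad\text{for all }P\in\mathbb S^r_+,\ Y\in\mathbb R.\tag{5}$$

The first lemma is a form of the averaging estimate in [20].

**Lemma 5.** *Let $b\in L_2(\mathbb R^{m+1})$ take values in a Euclidean space. For $a$ uniform on $[0,1]^m$, put*

$$A_ab(x):=\int_{[0,1]^m}b\big(x+(\tau,a\cdot\tau)\big)\,\mathrm d\tau .$$

*Then $\mathbb E\|\Delta_h^mA_ab\|_2^2\le(4\pi h)^m\|b\|_2^2$ for every $h>0$.*

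*Proof of Lemma 5.* At frequency $(\omega,\zeta)$, the Fourier multiplier of $\Delta_h^mA_a$ has squared modulus

$$|e^{ih\zeta}-1|^{2m}\prod_{l=1}^m\operatorname{sinc}^2\frac{\omega_l+a_l\zeta}{2},\qquad\operatorname{sinc}\theta:=\frac{\sin\theta}{\theta}.$$

Each factor of the product has mean at most $2\pi/|\zeta|$, and $|e^{ih\zeta}-1|^2\le2h|\zeta|$. Apply Plancherel's theorem. □

The second lemma is an elementary estimate of Whitney type.

**Lemma 6.** *Let $q\ge3$, and let $\Phi$ be a continuous map from $[-1,1]$ to a normed space. Put $h_l=2^{1-l}/(q-1)$. Let $D_l$ be the maximum of $\|\Delta_{h_l}^q\Phi(z)\|$ over $z\in-1+h_l\mathbb Z$ with $[z,z+qh_l]\subset[-1,1]$. Then some polynomial $T$ of degree less than $q$ satisfies*

$$\sup_{|z|\le1}\|\Phi(z)-T(z)\|\le C_q\sum_{l\ge1}D_l,$$

*where $C_q$ depends only on $q$.*

*Proof of Lemma 6.* A dyadic subinterval $J$ of length $2^{1-l}$ contains $q$ nodes of spacing $h_l$. Let $T_J$ interpolate $\Phi$ there. On the $2q-1$ nodes of spacing $h_{l+1}$ in $J$, the sequence $\Phi-T_J$ has $q$ prescribed zeros and the same $q$-th differences as $\Phi$.

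A scalar sequence with those zeros and with vanishing $q$-th differences is zero. Hence the values of $\Phi-T_J$ at these nodes are fixed linear combinations of its $q$-th differences. It follows that $\|T_{J'}-T_J\|\le C_qD_{l+1}$ on each half $J'$ of $J$. Telescoping proves the bound for $T=T_{[-1,1]}$ at every node. The nodes are dense, so continuity finishes the proof. □

Finally we introduce the local norms. Let $Q:\mathbb R^{m+1}\to\mathbb S^r_+$ be a step function, and let $S\subset\mathbb R^{m+1}$. On the linear span of $Q(S)$ define

$$\|B\|_S:=\min\Big\{\sum_i|c_i|:\ B=\sum_ic_iQ(x_i),\ x_i\in S\Big\}.\tag{6}$$

Enlarging $S$ can only decrease this norm. It depends only on which cells $S$ meets, so the expressions below are measurable.

Among the bases of the span that are drawn from $Q(S)$, choose one of maximal volume. It has at most $r^2$ elements. By Cramer's rule, every member of $Q(S)$ has coordinates in $[-1,1]$. If $|B|_S$ denotes the Euclidean norm of the coordinates of $B$, then

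$$r^{-1}|B|_S\le\|B\|_S\le r|B|_S.\tag{7}$$

The sum $W_S$ of the basis elements satisfies $0\preceq Q(x)\preceq W_S$ on $S$. Consequently, for every $P\succeq0$,

$$\pm B\preceq\|B\|_S\,W_S,\qquad\langle P,W_S\rangle\le r^2\sup_{x\in S}\langle P,Q(x)\rangle.\tag{8}$$

### B. Sums of squares across a random slab

Let $K$ be sufficiently large in terms of $m$, and set

$$t=75,\quad q=mt,\quad\delta=K^{-2300},\quad w=K^8\delta,\quad\lambda_j=K^{-30(t+1-j)}\quad(1\le j\le t).$$

Let $a=(a_1,\dots,a_t)$ have independent components, each uniform on $[0,1]^m$. Define the slopes

$$\alpha_0=0,\qquad\alpha_j=\alpha_{j-1}+\frac w{\lambda_j}a_j,\qquad\alpha=\alpha_t\in[0,1]^m.$$

Given $a$, let $\nu_a$ be the law of $\sum_j\lambda_j(\tau_j,\alpha_j\cdot\tau_j)$, where the $\tau_j$ are independent and uniform on $[0,1]^m$.

For $j<t$ we have $\lambda_j|\alpha-\alpha_j|_\infty\le2K^{-30}w$. Hence

$$|u|_\infty\le K^{-20}\quad\text{and}\quad|y-\alpha\cdot u|\le K^{-20}\delta\qquad\text{on the support of }\nu_a.\tag{9}$$

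We also need the thicker slab

$$\Omega_a:=\{(u,y):\ |u|_\infty\le K^{-20},\ \ |y-\alpha\cdot u|\le K^9\delta\}.$$

**Proposition 7.** *Let $Q$ be a step function on $[-1,1]^{m+1}$ with values in $\mathbb S_+^r$, where $r\le K^m$. There is a set of bad pairs $(a,x)$, of measure at most $K^{-10}$ under the product of the law of $a$ and Lebesgue measure, with the following property. For every other pair there is $G\in\mathbb S_+^{(q+1)r}$ such that*

$$\left|\langle V(Y)\otimes P,G\rangle-\int\big\langle P,Q\big(x+(0,\delta Y)+\xi\big)\big\rangle\,\nu_a(\mathrm d\xi)\right|\le K^{-60}\sup_{x+\Omega_a}\langle P,Q\rangle\tag{10}$$

*for all $P\in\mathbb S^r_+$ and all $|Y|\le K$.*

Neither the bad set nor $G$ depends on $P$. Thus $P$ may be chosen after $(a,x)$.

*Proof of Proposition 7.* (i) *A gain at every scale.* Define

$$A_jb(x):=\int_{[0,1]^m}b\big(x+\lambda_j(\tau,\alpha_j\cdot\tau)\big)\,\mathrm d\tau,\qquad\bar Q:=A_t\cdots A_1Q.$$

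Then $\bar Q(x)=\int Q(x+\xi)\,\nu_a(\mathrm d\xi)$. For $0<h\le w$, put $b_0=Q$ and $b_j=\Delta_h^mA_jb_{j-1}$. All these operators commute, so $b_t=\Delta_h^q\bar Q$.

Introduce the linear maps and sets

$$L_j(u,y):=(\lambda_ju,\ \lambda_j\alpha_{j-1}\cdot u+wy),\qquad R_j:=L_j\big([-\rho_j,\rho_j]^{m+1}\big),\qquad R_0:=\{0\},$$

where $\rho_0=0$ and $\rho_j=(m+1)\rho_{j-1}+2m+1$. Both $L_j$ and $R_j$ depend only on $a_1,\dots,a_{j-1}$. For $j\ge2$ we have $\lambda_{j-1}\le\lambda_j$ and $|\alpha_{j-1}-\alpha_{j-2}|_\infty\le w/\lambda_{j-1}$. Therefore

$$R_{j-1}\subset L_j\big([-(m+1)\rho_{j-1},(m+1)\rho_{j-1}]^{m+1}\big),\tag{11}$$

and this is trivial for $j=1$.

We claim that $b_j(x)$ lies in the span of $Q(x+R_j)$, and that

$$I_j:=\mathbb E\int\|b_j(x)\|_{x+R_j}^2\,\mathrm dx\ \le\ Cr^4(h/w)^m\,I_{j-1}.\tag{12}$$

Condition on $a_1,\dots,a_{j-1}$. In the coordinates given by $L_j$, the operator $A_j$ is the operator $A_{a_j}$ of Lemma 5, and the difference step is $h/w\le1$. Tile space by the images $\Pi$ under $L_j$ of the integer unit cubes. For each tile put

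$$\Pi'=\Pi+L_j([0,2m]^{m+1}),\qquad S=\Pi'+R_{j-1}.$$

The values of $b_j$ on $\Pi$ depend only on those of $b_{j-1}$ on $\Pi'$. By (11),

$$x'+R_{j-1}\subset S\subset x+R_j\qquad\text{for }x'\in\Pi',\ x\in\Pi.\tag{13}$$

This proves the assertion about the span by induction.

The set $S$ and the function $b_{j-1}$ do not depend on $a_j$. We may therefore apply Lemma 5 to $b_{j-1}\mathbb I_{\Pi'}$ with the Euclidean norm $|\cdot|_S$. Together with (7) and (13), this gives

$$\mathbb E_{a_j}\int_\Pi\|b_j(x)\|^2_{x+R_j}\,\mathrm dx\le r^4(4\pi h/w)^m\int_{\Pi'}\|b_{j-1}(x')\|^2_{x'+R_{j-1}}\,\mathrm dx'.$$

The sets $\Pi'$ have overlap bounded in terms of $m$. Summing over the tiles and taking expectations proves (12). Since $I_0\le2^{m+1}$, we obtain

$$\mathbb E\int\|\Delta_h^q\bar Q(x)\|_{x+R_t}^2\,\mathrm dx\le C\big(r^4(h/w)^m\big)^t.\tag{14}$$

(ii) *Approximation by a polynomial.* For a pair $(a,x)$, now put

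$$S=x+\Omega_a,\qquad\Phi(z)=\bar Q\big(x+(0,K^2\delta z)\big),\quad|z|\le1.$$

Each $\Phi(z)$ is an average of values of $Q$ on $S$. Hence $\Phi(z)\succeq0$ and $\|\Phi(z)\|_S\le1$. If $a_1\ne0$, the last coordinate of $\nu_a$ has no atoms, and $\Phi$ is continuous by dominated convergence.

Let $D_l$ be as in Lemma 6, for the norm $\|\cdot\|_S$. For large $K$,

$$x+(0,K^2\delta z)+R_t\subset S\qquad\text{for all }|z|\le1.$$

The step $h=K^2\delta h_l$ satisfies $h/w\le2^{-l}K^{-6}$, and $D_l$ is a maximum of at most $q2^l$ terms. So (14) and $r\le K^m$ give

$$\mathbb E\int D_l^2\,\mathrm dx\le C\,2^{l}\,2^{-lq}K^{-2q}.$$

Thus $\sum_lD_l$ has $L_2$ norm at most $CK^{-75m}$ as a function of $(a,x)$.

Call $(a,x)$ bad if $a_1=0$ or $\sum_lD_l>K^{-65m}$. By Chebyshev's inequality, the bad set has measure at most $CK^{-20m}\le K^{-10}$. For every other pair, Lemma 6 gives a symmetric matrix polynomial $T$ of degree less than $q$ with

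$$\|\Phi(z)-T(z)\|_S\le\beta:=CK^{-65m}\qquad(|z|\le1).$$

(iii) *Restoring positivity.* We have $\|T(z)\|_S\le2$ on $[-1,1]$. Lagrange interpolation gives $\|T(z)\|_S\le C_0z^{2q}$ for $|z|\ge1$, with $C_0$ depending only on $q$. By (8), the matrix polynomial

$$T^+(z):=T(z)+(\beta+C_0z^{2q})W_S$$

is positive semidefinite on the whole real line. For $|z|\le1/K$ and $P\succeq0$, (8) also gives

$$|\langle P,T^+(z)-\Phi(z)\rangle|\le(2\beta+C_0K^{-2q})\,K^{2m}\sup_S\langle P,Q\rangle\le K^{-60}\sup_S\langle P,Q\rangle.$$

Applying (5) to $T^+(Y/K^2)$ proves (10). □

### C. Two and three variables

We use the test polynomials

$$f_1(X,Y)=Y^2(Y^2-X^2)^2+2X^2-Y^2+1,\tag{15}$$

$$f_2(X,Y,Z)=(Y^2-Z^2)^2+(Z-X^2)^2+Y+X^2+1.\tag{16}$$

As in Hilbert's construction [9], each is a perturbation of squares that vanish on a curve.

Both are nonnegative. If $Y^2\le2X^2$, then $f_1\ge1$. Otherwise $f_1\ge Y^6/4-Y^2+1>0$. For $f_2$, put $\sigma=\max(|Y|-|Z|,0)$ and $\tau=|Z-X^2|$. Then $f_2\ge\sigma^4-\sigma+\tau^2-\tau+1>0$.

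Write $\tilde f_2(X,Y)=f_2(X,Y,X^2)$. The values that matter are

$$\begin{aligned}f_1(X,0)&=2X^2+1,&\qquad f_1(X,\pm X)&=X^2+1,\\ \tilde f_2(X,X^2)&=2X^2+1,&\tilde f_2(X,-X^2)&=1.\end{aligned}\tag{17}$$

**Proposition 8.** *For all sufficiently large $K$, every $(r,\delta^8)$-factorization of $\mathcal N_{2,6}$ or of $\mathcal N_{3,4}$ has $r\ge cK^{1/4}$, where $c>0$ is absolute.*

*Proof of Proposition 8.* We may assume that $r\le K$. Take $m=1$. For $\mathcal N_{2,6}$, put $f=f_1$. For $\mathcal N_{3,4}$, put $f=\tilde f_2$ and restrict $Q$ to the surface $\{(u,y,u^2)\}$. In both cases we obtain a function $Q(u,y)$ on the square. Replace it by a step function, at the price of error $2\delta^8$.

(i) *Choice of a line.* Let $n=\lfloor\sqrt K\rfloor$. Take $x_0=(u_0,y_0)$ uniform on $[-\frac12,\frac12]^2$ and independent of $a$. Put

$$x_j=x_0+\frac j{4n}(1,\alpha),\qquad1\le j\le n.$$

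Given $a$, each $x_j$ has density at most one. The probability that some $(a,x_j)$ is bad is therefore at most $nK^{-10}<1$. Fix $a$ and $x_0$ for which none is bad, and let $G_j$ be the matrices from Proposition 7.

For $1\le i\le n$, define

$$p_i(u,y)=f\left(4n(u-u_0)-i+\tfrac12,\ \ \frac{y-y_0-\alpha(u-u_0)}\delta\right).$$

In the first case $\delta^7p_i\in\mathcal N_{2,6}$ for large $K$. In the second, $\delta^7p_i$ is the restriction to the surface of a member of $\mathcal N_{3,4}$. Indeed, the square of the first argument is an affine function of $(u,u^2)$, and we substitute this affine function for $Z$ in (16).

Hence there are $P_i\succeq0$ with $|\langle P_i,Q\rangle-p_i|\le2\delta$ on the square. The slab $x_j+\Omega_a$ lies in the square, and $p_i\le CK^{54}$ on it. Moreover, $|\nabla f|\le CK^7$ when both arguments are $O(K)$. So (9) and (10) give

$$\langle V(Y)\otimes P_i,G_j\rangle=f(j-i+\tfrac12,Y)+O(K^{-1})\tag{18}$$

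uniformly in $i$, $j$ and $|Y|\le K$.

(ii) *A matrix of small rank.* The left side of (18) equals $\|U_{ij}(Y)\|_F^2$, where

$$U_{ij}(Y):=G_j^{1/2}\big(v(Y)\otimes P_i^{1/2}\big).$$

In the two cases, respectively, put

$$\psi(X)=\frac{v(X)+v(-X)-2v(0)}{X^2},\qquad\psi(X)=\frac{v(X^2)-v(-X^2)}{X^2}.$$

In either case $\psi$ is a vector of polynomials of degree at most $2q$. With $X=j-i+\frac12$, define

$$B_{ij}:=\big\|G_j^{1/2}\big(\psi(X)\otimes P_i^{1/2}\big)\big\|_F^2=\big\langle\psi(X)\psi(X)^\top\otimes P_i,\ G_j\big\rangle.$$

Expanding in powers of $j$ gives $B_{ij}=\sum_{e=0}^{4q}\langle E_{e,i},\,j^eG_j\rangle$ for matrices $E_{e,i}$ that do not depend on $j$. Thus

$$\operatorname{rank}B\le(4q+1)(q+1)^2r^2.\tag{19}$$

(iii) *The same matrix has large rank.* The number $X^2\sqrt{B_{ij}}$ is the norm of $U_{ij}(X)+U_{ij}(-X)-2U_{ij}(0)$ in the first case, and of $U_{ij}(X^2)-U_{ij}(-X^2)$ in the second. All these arguments lie in $[-K,K]$, and $|X|\ge\frac12$. By (17), (18) and the triangle inequality, $X^2\sqrt{B_{ij}}\le C|X|$. Hence

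$$0\le B_{ij}\le\frac C{(j-i)^2}\qquad(i\ne j).$$

On the diagonal $X=\frac12$, and the reverse triangle inequality gives, in the two cases,

$$\sqrt{B_{ii}}\ge8\big(\sqrt{3/2}-\sqrt{5/4}\big)-O(K^{-1}),\qquad\sqrt{B_{ii}}\ge4\big(\sqrt{3/2}-1\big)-O(K^{-1}).$$

So $B_{ii}\ge\frac12$ for large $K$. Keep only the indices divisible by a sufficiently large absolute integer $L$. The resulting principal submatrix is strictly diagonally dominant, so $\operatorname{rank}B\ge\lfloor n/L\rfloor$. Comparison with (19) proves the proposition. □

### D. Many variables

To make the exponent grow with the dimension, we apply Proposition 7 to three blocks of variables in turn. The test polynomial is the Choi–Lam quartic [22]

$$f_3(Y_1,Y_2,Y_3)=1+Y_1^2Y_2^2+Y_1^2Y_3^2+Y_2^2Y_3^2-4Y_1Y_2Y_3.\tag{20}$$

It is nonnegative by the arithmetic–geometric mean inequality.

It is not a sum of squares of quadratics. In such a sum, the absence of $Y_i^4$ would exclude $Y_i^2$ from the quadratics. The absence of $Y_i^2$ would then exclude $Y_i$. No product of the remaining monomials equals $Y_1Y_2Y_3$. The sums of squares of quadratics form a closed cone in a finite-dimensional space, so $f_3$ has positive distance from them in $L_1([-1,1]^3)$.

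**Proposition 9.** *Let $m\ge1$. For all $K$ sufficiently large in terms of $m$, every $(r,\delta^8)$-factorization of $\mathcal N_{3(m+1),4}$ has $r>K^m/(q+1)^2$.*

*Proof of Proposition 9.* Suppose that $(q+1)^2r\le K^m$. Replace $Q$ by a step function $Q_0(x_1,x_2,x_3)$, where $x_i\in[-1,1]^{m+1}$.

Let $\theta=(a,\bar x)$, where $\bar x=(\bar u,\bar y)$ is uniform on $[-\frac12,\frac12]^{m+1}$ and independent of $a$. Define

$$Y_\theta(u,y)=\frac{y-\bar y-\alpha\cdot(u-\bar u)}\delta,\qquad S_\theta=\bar x+\Omega_a.$$

For $|Y|\le K$, let $\mu_{\theta,Y}$ be the translate of $\nu_a$ by $\bar x+(0,\delta Y)$. It is supported in $S_\theta$, which lies in the cube. Let $\bar\mu$ be the average of $\mu_{\theta,Y}$ over $\theta$ and over $Y$ uniform on $[-K,K]$.

For any $\theta_1,\theta_2,\theta_3$, the polynomial

$$p=f_3\big(Y_{\theta_1}(x_1),Y_{\theta_2}(x_2),Y_{\theta_3}(x_3)\big)$$

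satisfies $\delta^7p\in\mathcal N_{3(m+1),4}$. So there is $P=P(\theta_1,\theta_2,\theta_3)\succeq0$ with $|\langle P,Q_0\rangle-p|\le2\delta$.

(i) *The inductive statement.* For $i=0,1,2,3$ we construct

- fixed parameters $\theta_1,\dots,\theta_i$,
- a positive semidefinite step function $Q_i(x_{i+1},\dots,x_3)$ of order $(q+1)^ir$, and
- a measurable function $\chi_i(Y_1,\dots,Y_i,x_{i+1},\dots,x_3)$ with values in $[0,1]$.

None of these depends on $\theta_{i+1},\dots,\theta_3$. They have two properties. First,

$$F_i:=\langle V(Y_i)\otimes\cdots\otimes V(Y_1)\otimes P,\ Q_i\rangle=\chi_i\,f_3(Y_1,Y_2,Y_3)+O(K^{-1}).\tag{21}$$

This holds for all $\theta_{i+1},\dots,\theta_3$, provided that $|Y_l|\le K$ for $l\le i$, and that $x_l\in S_{\theta_l}$ and $Y_l=Y_{\theta_l}(x_l)$ for $l>i$. Second,

$$\mathbb E(1-\chi_i)\le iK^{-10}\tag{22}$$

when the arguments of $\chi_i$ are independent, each $Y_l$ is uniform on $[-K,K]$, and each $x_l$ has law $\bar\mu$. Both properties hold for $i=0$ with $\chi_0=1$.

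(ii) *The inductive step.* For each cell of the variables $x_{i+1},\dots,x_3$, apply Proposition 7 to $Q_{i-1}$ as a function of $x_i$. Its order is at most $K^m$. Consider a candidate $\theta_i$. If it is bad for the cell, set $Q_i=0$ and $\chi_i=0$ there. Otherwise let $Q_i$ be the matrix $G$ of the proposition, and set

$$\chi_i=\int\chi_{i-1}\,\mu_{\theta_i,Y_i}(\mathrm dx_i).$$

On bad cells (21) is trivial. On the other cells, (21) for $i-1$ gives $F_{i-1}\le CK^{36}$ for $x_i\in S_{\theta_i}$. Hence (10), applied to the matrix $V(Y_{i-1})\otimes\cdots\otimes V(Y_1)\otimes P$, yields

$$F_i=\int F_{i-1}\,\mu_{\theta_i,Y_i}(\mathrm dx_i)+O(K^{-24}).$$

On the support of this measure, $|Y_{\theta_i}(x_i)-Y_i|\le K^{-20}$ by (9). Also $|\partial_if_3|\le CK^{19}$ when the $i$-th argument is $O(K)$ and the others are at most $K^9$ in absolute value. This proves (21) for every candidate $\theta_i$.

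For each cell, a random $\theta_i$ is bad with probability at most $K^{-10}$. By the definition of $\bar\mu$, the mean of $\mathbb E(1-\chi_i)$ over $\theta_i$ is at most $K^{-10}+\mathbb E(1-\chi_{i-1})$. We can therefore fix $\theta_i$ so that (22) holds.

(iii) *The contradiction.* The matrix $Q_3$ is constant. Thus $F_3(Y)=\|U(Y)\|_F^2$ for a matrix polynomial $U$ of degree at most $q$ in each of $Y_1,Y_2,Y_3$. By (21), $\|U\|_F\le CK^2$ on $[-K,K]^3$ and $\|U\|_F\le C$ on $[-1,1]^3$.

Rescale the larger cube and apply equivalence of norms to each scalar polynomial $\langle E,U\rangle$ with $\|E\|_F=1$. This shows that every coefficient of $U$ of total degree $j$ has norm at most $CK^{2-j}$, with $C$ independent of $r$. If $U_2$ is the part of $U$ of total degree at most two, then

$$F_3=\|U_2\|_F^2+O(K^{-1})\qquad\text{on }[-1,1]^3.$$

By (22), $\int_{[-1,1]^3}(1-\chi_3)\le24K^{-7}$. Using (21) once more, we obtain

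$$\int_{[-1,1]^3}\Big|f_3-\|U_2\|_F^2\Big|\,\mathrm dY\le C/K.$$

The function $\|U_2\|_F^2$ is a sum of squares of quadratics, so this is impossible for large $K$. □

*Proof of Theorem 2.* Since $r\ge1$, we may assume that $\eta$ is small in terms of $d$. Put $K=\eta^{-1/18400}$, so that $\eta=\delta^8$. A factorization of $\mathcal N_{d,k}$ restricts to one for any smaller degree. It also restricts to any smaller dimension, by setting the unused coordinates to zero.

If $d\le5$, Proposition 8 gives

$$r\ge c\,\eta^{-1/73600}\ge c\,\eta^{-2\kappa d}.$$

If $d\ge6$, take $m=\lfloor d/3\rfloor-1\ge d/8$. Proposition 9 gives

$$r\ge(q+1)^{-2}\,\eta^{-d/147200}\ge(q+1)^{-2}\,\eta^{-2\kappa d}.\qquad\square$$

## V. Conclusions and future work

The compact semidefinite description of monotone polynomial calibration is special to one score. With at least two scores and degree at least seven, or at least three scores and degree at least five, the smallest $\varepsilon$-accurate formulation has size $\varepsilon^{-\Theta(d)}$ as $\varepsilon\to0$. The lower bound allows arbitrary auxiliary variables and non-polynomial calibrating functions.

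The result has two limitations. It concerns a feasible family fixed before the data are seen, so it does not bound the running time of methods that generate constraints adaptively. Its constants are also too weak to say anything at the accuracies used in practice.

Open questions include the exact exponent for two scores, the low degrees not covered by Theorem 1, and the corresponding problem for multi-class calibration.
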